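# Accurate Fitting of Linear Models with an Arbitrary Matrix and Gaussian Coefficients of Unknown Variance in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods for removing outliers, or for selecting a few basis functions, are usually guaranteed only for well-conditioned matrices. We show that no condition on the matrix is needed when the coefficients are Gaussian. Let $b=\Phi\theta+\epsilon$, where $\epsilon$ is white Gaussian noise of known variance $\sigma^2$ and the $\theta_j$ are independent centered Gaussian variables with unknown variances. Let $N$ bound the dimensions of $\Phi$ and the logarithm of the signal-to-noise ratio. We give a randomized algorithm, using polynomially many real operations in $N$, which estimates $\Phi\theta$ with mean squared error at most $N^{o(1)}$ times the sum of $\sigma^2$ and the least error attainable when the variances are known. Sparsity is not assumed, and nonzero means are allowed at an explicit cost. When only $k\ge1$ coefficients are nonzero, in arbitrary positions, the algorithm selects at most $kN^{o(1)}$ columns and has squared error at most $\sigma^2kN^{o(1)}$, both in expectation. Error bounds follow for overdetermined linear systems with Gaussian outliers, and for nonlinear signal models with Gaussian amplitudes and arbitrarily close parameters.

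**Keywords:** overdetermined linear systems, outliers, subset selection, oracle inequality, variance components, smoothed analysis

## 1. Introduction

Minimization of the $L_1$ norm is the standard way to solve an overdetermined system in which a few equations are badly wrong. Consider

$$b=Ax_c+d+\epsilon, \tag{1}$$

where $A$ is $(m\times n)$, the vector $d$ has $k$ nonzero elements (the large errors), and $\epsilon$ is a small error in every element. Rosen, Park, Glick and Zhang [18] asked how many measurements are needed to find $x_c$. For $\epsilon=0$ and errors of equal magnitude, their sufficient condition is $(m-n)/n\ge 2k/\sigma_0$, where $\sigma_0$ is a lower bound on certain singular values. Their tests on small random matrices suggested the additive rule $m-n\ge 22+2k$. Bounds which are additive up to a logarithm were later proved for random matrices [4].

No such rule holds for $L_1$ minimization with a general matrix. Let $A$ be a small generic perturbation of two stacked identity matrices. Any $n$ rows are independent, yet two errors of the same sign in a pair of twin rows move the $L_1$ solution by an amount comparable to the smaller error. Nearly dependent vectors are also unavoidable in the nonlinear problem

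$$A(\alpha)x\approx b, \tag{2}$$

which is raised in [18] but not covered by the theory there. The question is whether the accuracy available for well-conditioned matrices can be obtained efficiently for all matrices.

Both problems lead to the model

$$b=\Phi\theta+\epsilon, \tag{3}$$

in which the columns of $\Phi$ are possible error patterns or basis functions. We take $\epsilon$ to be white Gaussian noise of known variance $\sigma^2$. We take the $\theta_j$ to be independent Gaussian variables whose means and variances are unknown and may be zero. If these were known, the best estimate of $\Phi\theta$ would be a linear filter. Let $N$ bound the dimensions of $\Phi$ and the logarithm of the signal-to-noise ratio. It is shown in §2 (Theorem 2.1) that, for zero means, a polynomial-time algorithm matches the error of that filter up to an added $\sigma^2$ and a factor

$$\Lambda(N)=\exp\big(c\sqrt{\log N\,\log\log N}\,\big)=N^{o(1)}. \tag{4}$$

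This holds for every matrix and every choice of variances. Nonzero means add an explicit term. In particular, the theorem covers any $k$-sparse vector whose elements have been perturbed by Gaussian noise of fixed relative size, as in smoothed analysis [20]. The squared error is then at most $\sigma^2kN^{o(1)}$, while $\sigma^2k$ is the error of least squares on $k$ known independent columns.

For orthogonal $\Phi$, a comparison of this kind with a factor of order $\log N$ is classical [8]. For general $\Phi$ and $k$-sparse $\theta$, exhaustive search has error $O(\sigma^2k\log N)$ [11]. Polynomial-time guarantees at this level require conditions on $\Phi$, such as restricted eigenvalues [2], small coherence [3], or few outlying eigenvalues [15].

The closest result for arbitrary $\Phi$ known to us is that of Chandrasekaran, Meka and Stavropoulos [5]. They allow arbitrary values on a uniformly random support, so neither model contains the other. Their bound on the squared error is at least of order $\sigma k^2$ times the assumed bound on $\|\Phi\theta\|$, and therefore grows linearly with the signal-to-noise ratio. For (1) with independently sampled rows and randomly located errors, exact recovery from about $n^3$ equations is proved in [7]. The zero-mean model (3) is the one used in sparse Bayesian learning [21], where a nonconvex likelihood is optimized locally.

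Some randomness appears to be necessary. Under a standard complexity hypothesis, and for worst-case $\theta$, no polynomial-time method finds an accurate fit with $k\,2^{(\log N)^{1-\delta}}$ columns, for any fixed $\delta>0$ [12]. The factor (4) lies below this barrier.

In §3 the theorem is applied to (1) and (2). The results are asymptotic, and we report no computational tests. We do not know whether (4) can be replaced by a power of $\log N$.

## 2. Conditions for an accurate solution

### 2.1. The error bound

Let $\Phi$ have nonzero columns $\varphi_j\in\mathbf R^m$. In (3), let $\theta_j\sim\mathcal N(\mu_j,\gamma_j)$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$ be independent, with $\gamma_j\ge0$ and $\sigma>0$. Put

$$f=\Phi\theta,\qquad C=\sum_j\gamma_j\varphi_j\varphi_j^T,\qquad \Sigma=C+\sigma^2I .$$

Let $N\ge16$ be an integer, at least as large as both dimensions of $\Phi$, such that

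$$\operatorname{tr}C\le 4^N\sigma^2. \tag{5}$$

Define $s_j=(\varphi_j^T\Sigma^{-1}\varphi_j)^{-1/2}$ and

$$D_0=\operatorname{tr}(C\Sigma^{-1})=\sum_j\frac{\gamma_j}{s_j^2},\qquad D=D_0+\sum_j\frac{|\mu_j|}{s_j}. \tag{6}$$

The conditional covariance of $f$ given $b$ is $\sigma^2C\Sigma^{-1}$. Hence $\sigma^2D_0$ is the least mean squared error of any estimate of $f$, even one which uses the $\mu_j$ and $\gamma_j$. Since $\Sigma\succeq\gamma_j\varphi_j\varphi_j^T$, we have $s_j^2\ge\gamma_j$. Therefore

$$D\le(1+\kappa)k\quad\text{if at most $k$ variances are nonzero and all }|\mu_j|\le\kappa\sqrt{\gamma_j}. \tag{7}$$

For a set $T$ of columns, let $\Pi_T$ be the orthogonal projection onto their span, so that $\Pi_Tb$ is the least squares fit. Unmarked norms are Euclidean. An *operation* is a real arithmetic operation, comparison, square root, exponential, logarithm, or uniform random draw. Rounding errors are not analyzed.

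**Theorem 2.1.** *There are an absolute constant $c$ in (4) and a randomized algorithm with the following property. Given $\Phi,b,\sigma$ and $N$, it uses a number of operations polynomial in $N$ and returns a set $T$ of columns. Under the assumptions above,*

$$\mathbf E\Big[\,|T|+\sigma^{-2}\|\Pi_Tb-f\|^2\Big]\le\Lambda(N)(1+D). \tag{8}$$

Note that $D_0$ can be small when all the variances are positive. For example, let $f$ be a centered Gaussian vector whose covariance is an unknown nonnegative combination of given positive semidefinite matrices. Factoring each matrix into rank-one terms puts this problem in the form (3). Subject to (5), the error is then at most $\Lambda(N)(\sigma^2+\sigma^2D_0)$.

The rest of this section proves the theorem.

### 2.2. The algorithm

Set

$$p=\lceil3\log_2N\rceil,\quad L=4p,\quad H=32Lp,\quad R=\big\lceil\sqrt{p/\log p}\,\big\rceil,$$

$$\lambda=H^2N^{1/R},\qquad G=(4pH)^R,\qquad \eta=2^{-3N}.$$

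Then $R\le p$ and $\log(\lambda G)=O(\sqrt{\log N\log\log N})$. Statement (8) is unchanged by scaling the columns or the data. We therefore assume $\|\varphi_j\|=1$ and $\sigma^2=1/(384p)$. By (5), $s_j\le2^N$.

Given a set $U$ of columns and weights $w_j>0$ for $j\in U$, define the symmetric matrix $W$ by

$$\|u\|_W^2=u^TWu=\min_\zeta\Big\{\|u-\Phi\zeta\|^2+\sum_{j\in U}\zeta_j^2/w_j\Big\}. \tag{9}$$

Thus $0\preceq W\preceq I$ and $W\varphi_j=0$ for $j\notin U$. Also, $W$ decreases when a weight increases. At the minimum the residual is $Wu$, and $\zeta_j=w_j\varphi_j^TWu$ for $j\in U$. Hence

$$\|Wu\|^2+\sum_{j\in U}w_j(\varphi_j^TWu)^2=u^TWu. \tag{10}$$

For $i,j\in U$ put

$$\nu_j^2=\varphi_j^TW\varphi_j+\eta^2,\qquad \rho_{ij}=\frac{\varphi_i^TW\varphi_j}{\nu_i\nu_j}\in[-1,1].$$

The algorithm maintains $U$, a vector $y\in\mathbf R^m$, and numbers $g_j,h_j$. Initially $U$ contains all columns, $y=0$, $g_j=1$ and $h_j=2\eta$. We write

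$$F_j=\frac1N\cosh\frac{\varphi_j^Ty}{h_j},\qquad q_j=F_j+\frac{g_j}N .$$

A *round* consists of the following steps.

**Step 1.** Set $w_j=q_j/2$ for $j\in U$. While some $j\in U$ has $w_j\nu_j^2<q_j$, double $w_j$ and recompute $W$.

**Step 2.** For the *gains* $a=\eta,2\eta,4\eta,\dots,1$ in turn, replace $h_j$ by $\max(h_j,a\nu_j)$ for all $j\in U$, and form

$$z=y+\sum_{j\in U}\zeta_j\varphi_j,\qquad \zeta_j=\frac1{Nh_j}\sinh\frac{\varphi_j^Ty}{h_j}.$$

Then draw one of the following options, with probability proportional to $\exp(L\cdot\text{score})$:

- *pass*, with score $1$;
- *pick* a vector $v=\pm aW\varphi_j/\nu_j$, $j\in U$, with score $v^T(b-z)$.

After a pick, go to Step 3. After a pass, go to the next gain. A pass at $a=1$ ends the search.

**Step 3.** Let $j$ be the column picked. Replace $y$ by $y+v/4$, and replace $g_i$ by $g_i(1+\lambda\rho_{ij}^2)$ for all $i\in U$. Remove from $U$ every $i$ which now has $q_i>1/2$.

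If $N$ rounds are completed, let $T$ contain all columns. If the search ends earlier, go through $j\in U$ one at a time. With probability $w_j\varphi_j^TW\varphi_j$ set $w_j=\infty$, otherwise set $w_j=0$, and recompute $W$. Let $T$ consist of the columns outside $U$ and those with infinite weight.

Finally, as a safeguard, replace $T$ by the set of all columns if the two least squares fits differ by more than $4\sigma\sqrt N$.

The ingredients have earlier sources. Step 1 is a regularized form of radial isotropic scaling [10], which is used for outliers in [7, 13]. The draw is the exponential mechanism of [17]. The hyperbolic functions and running maxima come from online learning [16, 19]. The use of randomized decisions to limit adaptivity follows [9], and a separate account for each item, here $g_i$, appears in [14]. The final selection is determinantal sampling, for which (13) below is known [6].

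In Step 1, we have $w_j\nu_j^2\le2q_j$ throughout, because the $\nu_j$ only decrease. Since $\nu_j\ge\eta$, each weight is doubled $O(N)$ times. The total number of operations is therefore polynomial, and Step 1 ends with

$$q_j\le w_j\nu_j^2\le2q_j,\qquad j\in U. \tag{11}$$

Within a round, $q_j$ denotes its value in Step 1. The $F_j$ can only decrease during Step 2. Applying (10) with $u=\varphi_j$ shows that every pick satisfies

$$\|v\|^2+\sum_{i\in U}q_i\rho_{ij}^2\le1. \tag{12}$$

In the final selection, the Sherman–Morrison formula gives

$$W=(1-\pi)W|_{w_j=0}+\pi W|_{w_j=\infty},\qquad \pi=w_j\varphi_j^TW\varphi_j\in[0,1).$$

Thus $W$ is a martingale whose last value is $I-\Pi_T$. A column outside $U$ keeps its value $q_j>1/2$, since later picks are orthogonal to it. Averaging over the selection alone, we obtain

$$\mathbf E(I-\Pi_T)=W,\qquad \mathbf E|T|\le2\sum_jq_j. \tag{13}$$

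Call a draw *good* if its score is within $1/2$ of the largest score. A good pick has score at least $1/2$. After a good pass, all scores have absolute value at most $3/2$. There are at most $4N^2$ draws, so all are good except with probability at most $8N^3e^{-L/2}\le8N^{-3}$.

### 2.3. A bound on the gains

The number $h_i$ becomes large compared with $1/s_i$ if the component of $b$ along $\varphi_i$ is nearly cancelled in the scores. For a fixed $W$ this is unlikely. The difficulty is that $W$ depends on $b$. The next lemma shows that this dependence raises the probability by at most a factor of order $G$.

A *history* is a sequence of outcomes of the draws. The history determines $U,W,y,z,g_j$ and $h_j$, with no further reference to $b$. Put

$$\xi_i=s_i^2\varphi_i^T\Sigma^{-1}(b-\Phi\mu).$$

Computing covariances shows that $\xi_i\sim\mathcal N(0,s_i^2)$ and that $\xi_i$ is independent of $b-\xi_i\varphi_i$. The *level* of column $i$ is the least integer $l\ge0$ with $ps_ih_i\le2^l$.

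**Lemma 2.2.** *Let $1\le\ell\le p$. The probability that $|\xi_i|\le ps_i$ and that column $i$ reaches level $\ell$ with all preceding draws good is at most $29pG\,2^{-\ell}$.*

**Proof:** Write $\xi=\xi_i$ and $\tau=ps_i\le2^{2N}$. Condition on $b'=b-\xi\varphi_i$. The score of a pick of column $j$ is an affine function of $\xi$ with slope $\pm a\nu_i\rho_{ij}$.

*Intervals containing $\xi$.* The level is initially $0$. It can rise only after a pass, and only by one. At the pass which leads to level $l\ge1$ we have $a\nu_i>2^{l-2}/\tau$. In particular $\nu_i\ge2\eta$, so $\rho_{ii}\ge3/4$.

Let $\xi^l$ be the value of $\xi$ for which the score of column $i$ would vanish at that pass. It depends only on $b'$ and the history. If the pass is good, then

$$|\xi-\xi^l|\le8\tau2^{-l}. \tag{14}$$

With $\xi^0=0$, this also holds for $l=0$ when $|\xi|\le\tau$.

*Few picks are close to column $i$.* While $i\in U$ we have $g_i<N$. By concavity and monotonicity,

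$$\log(1+\lambda\rho^2)\ge\min(1,H^2\rho^2)\,\frac{\log N}{R}.$$

Summing over the picks made before level $\ell$ is reached gives

$$\sum_{\text{picks}}\min(1,H^2\rho_{ij}^2)<R. \tag{15}$$

Call a pick *close* if $|\rho_{ij}|>1/H$. There are fewer than $R$ close picks.

A *guess* consists of a set $\mathcal B\subset\{0,\dots,\ell-1\}$ with $|\mathcal B|<R$, together with integers $n_l\in[-H,H]$ for $l\in\mathcal B$. There are at most $(1+p(2H+1))^{R-1}\le G$ guesses. Put

$$\hat\xi^l=\xi^l+8\tau2^{-l}n_l/H\quad(l\in\mathcal B),\qquad \hat\xi^l=\xi^l\quad(l\notin\mathcal B).$$

The guess *fits* if every close pick occurs at a level in $\mathcal B$, and $|\xi-\hat\xi^l|\le8\tau2^{-l}/H$ for all $l\in\mathcal B$. By (14) and (15), some guess fits whenever the event of the lemma occurs.

*A process which does not use $\xi$.* Fix a guess and a value $|\xi|\le\tau$. Let $P$ be the distribution of the history. Let $\mathcal E$ be the set of histories which end on reaching level $\ell$, have only good draws, and are fitted by the guess.

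Define a second distribution $Q$ by running the algorithm with two changes. At level $l$, use $b'+\hat\xi^l\varphi_i$ in place of $b$. If $l\notin\mathcal B$, forbid close picks. This process is stopped when level $\ell$ is reached or $i$ leaves $U$. It does not depend on $\xi$.

Consider a draw along a history in $\mathcal E$. For an allowed option $\omega$, let $u_\omega$ be $L$ times its score under $P$ minus $L$ times its score under $Q$. Put $u_\omega=0$ for forbidden options. At level $l$ we have $a\nu_i\le2^l/\tau$. Whether or not $l\in\mathcal B$, it follows that

$$p|u_\omega|\le8Lp\min(|\rho_{ij}|,1/H)=\tfrac14\min(1,H|\rho_{ij}|) \tag{16}$$

for a pick of column $j$. For a pass, $u_\omega=0$.

Let $\langle\cdot\rangle$ denote the average over this one draw under $P$. For an allowed option,

$$P(\omega)/Q(\omega)\le e^{u_\omega}\langle e^{-u}\rangle .$$

For $|t|\le1/4$ we have $e^{-t}\le1-t+t^2$ and $e^{t-3t^2}\le1+t-t^2$. Hence

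$$\langle e^{-u}\rangle^p\le e^{-p\langle u\rangle+p\langle u^2\rangle},\qquad \langle e^{pu-3p^2u^2}\rangle\le e^{p\langle u\rangle-p\langle u^2\rangle}.$$

Multiplying these two inequalities gives

$$\sum_{\omega\text{ allowed}}P(\omega)\Big(\frac{P(\omega)}{Q(\omega)}\Big)^pe^{-3p^2u_\omega^2}\le1. \tag{17}$$

The histories in $\mathcal E$ use only allowed options, and none extends another. Along each of them, $\sum p^2u_\omega^2\le R/16$ by (15) and (16). Applying (17) successively, from the last draw to the first, we get

$$\sum_{\mathbf h\in\mathcal E}P(\mathbf h)\Big(\frac{P(\mathbf h)}{Q(\mathbf h)}\Big)^p\le e^{3R/16}\le2^p .$$

Separating the histories with $P(\mathbf h)>4Q(\mathbf h)$ yields

$$P(\mathcal E)\le4Q(\mathcal E)+2^{-p}. \tag{18}$$

*Integration over $\xi$.* Every history in $\mathcal E$ satisfies (14) with $l=\ell$. Under $Q$, the distribution of $\xi^\ell$ does not depend on $\xi$. The density of $\xi$ is at most $1/(\sqrt{2\pi}\,s_i)$. The integral of $Q(\mathcal E)$ against this density is therefore at most

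$$\frac{16\tau2^{-\ell}}{\sqrt{2\pi}\,s_i}\le7p\,2^{-\ell}.$$

Insert this in (18), sum over the guesses, and average over $b'$. □

### 2.4. Reduction to few columns

The lemma applies to every column, with the scale $s_j$ in place of the possibly much smaller $\sqrt{\gamma_j}$. We next represent the random part of $f$ by a few columns with coefficients on these larger scales. The representation is used only in the analysis. Its construction is ridge leverage sampling [1].

**Lemma 2.3.** *There are a fixed set $J$ with $|J|\le16pD_0$ and a representation $f=\Phi\beta+e$, with $\beta$ and $e$ affine functions of $f$, such that:*

1. *$\beta_j=\mu_j$ for $j\notin J$, and $\beta_j-\mu_j$ is centered Gaussian with variance at most $2s_j^2$ for $j\in J$;*
2. *$e$ is centered Gaussian, with covariance at most $2\sigma^2I$ and $\mathbf E\|e\|^2\le2\sigma^2D_0$.*

**Proof:** The vectors $u_j=s_j\Sigma^{-1/2}\varphi_j$ have unit length. With $l_j=\gamma_j/s_j^2\le1$,

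$$\sigma^2\Sigma^{-1}+\sum_jl_ju_ju_j^T=I .$$

Include each $j$ in $J$ independently with probability $\pi_j=\min(1,8pl_j)$. The matrix $\sigma^2\Sigma^{-1}+\sum_{j\in J}(l_j/\pi_j)u_ju_j^T$ has mean $I$. Its random terms have norm at most $1/(8p)$, and its deterministic terms can be divided into pieces of that size.

We use the matrix Chernoff inequality [22]. Consider a sum of independent positive semidefinite $(m\times m)$ matrices, each of norm at most $K$. If the sum has mean $I$, then its least eigenvalue is below $1/2$ with probability at most $me^{-1/(8K)}$.

Here that probability is at most $me^{-p}<1/2$. By Markov's inequality, $|J|\le16pD_0$ with probability at least $1/2$. Since $l_j/\pi_j\le1$, some $J$ of this size satisfies

$$\Sigma\preceq2B^{-1},\qquad\text{where }B=\Big(\sigma^2I+\sum_{j\in J}s_j^2\varphi_j\varphi_j^T\Big)^{-1}.$$

Let $f_0=f-\Phi\mu$. Put $\beta_j=\mu_j+s_j^2\varphi_j^TBf_0$ for $j\in J$, and $e=\sigma^2Bf_0$. Then $f=\Phi\beta+e$. The variance bounds follow from $BCB\preceq2B$, $s_j^2\varphi_j^TB\varphi_j\le1$ for $j\in J$, and $\sigma^2B\preceq I$. Finally,

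$$\mathbf E\|e\|^2=\sigma^4\operatorname{tr}(B^2C)\le\sigma^2\operatorname{tr}(BC)\le2\sigma^2D_0. \qquad\square$$

### 2.5. Proof of Theorem 2.1

*The exceptional events.* A history of $t$ completed rounds determines $y$ and the matrix $W$ of the next round. Associate with it the subspace

$$V=\operatorname{span}\{y,\ W\Phi\mu,\ W\varphi_j\ (j\in J)\},$$

and let $\Pi_V$ be the projection onto $V$. There are at most $(2N(3N+1))^t\le2^{pt}$ such histories. Let $\Omega$ be the event that all of the following hold:

- (a) Every draw is good.
- (b) For all $j$, $|\xi_j|\le ps_j$ and $|\beta_j-\mu_j|\le ps_j$.
- (c) No column reaches level $p$.
- (d) For every $t\ge0$ and every history of $t$ completed rounds, $\|\Pi_V(e+\epsilon)\|^2\le(t+|J|+2)/32$.
- (e) $\|\epsilon\|^2\le4N\sigma^2$, and $\|\Pi_T\epsilon\|^2\le4p\sigma^2(|T|+1)$ for every set $T$.

Suppose a centered Gaussian vector has covariance at most $KI$. Its projection onto a fixed subspace of dimension at most $l$ has squared norm above $4Ku$ with probability at most $2^{l/2}e^{-u}$.

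Apply this to $e+\epsilon$ with $K=3\sigma^2$ and $u=p(t+|J|+2)$, and sum over histories. Since $12p\sigma^2=1/32$, condition (d) fails with probability $O(e^{-p})$. The same tail bound shows that (e) fails with probability $O(N^{-2})$. Condition (b) fails with probability at most $4Ne^{-p^2/4}$. Lemma 2.2 with $\ell=p$ bounds the probability that (a) and (b) hold but (c) fails. Altogether,

$$\Pr(\Omega^c)=O(pGN^{-2}). \tag{19}$$

From now on $h_j$ denotes the final value, except where a round is specified. Summing Lemma 2.2 over the levels gives

$$ps_j\,\mathbf E[h_j1_\Omega]\le1+\sum_{\ell=1}^p2^{\ell-1}\cdot29pG\,2^{-\ell}\le16p^2G .$$

Define

$$X=\sum_j|\beta_j|h_j,\qquad Y=|J|+2+pX .$$

By (b), $\mathbf E[X1_\Omega]\le16pG\big(p|J|+\sum_j|\mu_j|/s_j\big)$. Hence

$$\mathbf E[Y1_\Omega]=O\big(p^4G(1+D)\big). \tag{20}$$

We now show that, on $\Omega$, the quantity $Y$ controls both terms in (8).

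*The number of rounds.* Let $\Psi=\sum_jF_j+\|y\|^2/2$. Initially $\Psi\le1$, and increasing an $h_j$ does not increase $\Psi$.

In Step 3 the argument of $F_i$ changes by at most $|\rho_{ij}|/4$ for $i\in U$, and does not change for $i\notin U$. We have

$$\cosh(u+u')\le\cosh u+u'\sinh u+u'^2\cosh u\qquad(|u'|\le1).$$

By (12), and because the pick is good, the increase of $\Psi$ is at most

$$\frac{v^Tz}4+\frac1{16}\le\frac{v^Tb}4-\frac1{16}.$$

After $t$ completed rounds, therefore,

$$\Psi+t/16\le1+y^Tb. \tag{21}$$

Before each update, a column in $U$ has $F_j\le1/2$. Consequently $|\varphi_j^Ty|\le(\log N+1/4)h_j\le ph_j$ for every column at all times. Using $b=\Phi\beta+e+\epsilon$ and (d),

$$y^Tb\le pX+\frac{\|y\|^2}4+\frac{t+|J|+2}{32}.$$

Together with (21), this gives

$$\sum_jF_j+\frac{\|y\|^2}4+\frac t{32}\le Y. \tag{22}$$

By (12), each round adds at most $\lambda$ to $\sum_jg_j/N$. Thus

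$$\sum_jq_j\le1+\lambda t+Y\le34\lambda Y. \tag{23}$$

If $N$ rounds are completed, then $|T|\le N\le32Y$ and $\Pi_Tf=f$.

*The residual when the search ends.* Otherwise the last draw is a good pass at gain $1$. Then $|\varphi_j^TW(b-z)|\le\frac32\nu_j\le\frac32h_j$ for $j\in U$, and the left side is zero for $j\notin U$.

We have $|\zeta_j|\le F_j/\nu_j$. Hence (11) gives $\zeta_j^2/w_j\le F_j^2/q_j\le F_j$. By (9) and (22),

$$\|z\|_W\le\|y\|+\Big(\sum_jF_j\Big)^{1/2}\le3\sqrt Y .$$

The vector $W\Phi\beta$ lies in $V$ and has norm at most $\|\Phi\beta\|_W$. By (d) and (22), $\|\Pi_V(e+\epsilon)\|^2\le2Y$. Writing $\Phi\beta=(b-z)+z-(e+\epsilon)$, we obtain

$$\|\Phi\beta\|_W^2\le\tfrac32X+(3+\sqrt2)\sqrt Y\,\|\Phi\beta\|_W .$$

It follows that $\|\Phi\beta\|_W^2\le23Y$, and so

$$\|f\|_W^2\le46Y+2\|e\|^2. \tag{24}$$

*The expected loss.* Let $Z=|T|+\sigma^{-2}\|\Pi_Tb-f\|^2$. We have

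$$\|\Pi_Tb-f\|^2=\|(I-\Pi_T)f\|^2+\|\Pi_T\epsilon\|^2 .$$

The event $\Omega$ is determined before the final selection. On $\Omega$, relations (13), (23), (24) and (e) show that the average of $Z$ over this selection, before the safeguard, is at most

$$O(p\lambda Y)+2\sigma^{-2}\|e\|^2 .$$

If the safeguard acts on $\Omega$, then $Z>4N$ beforehand and $Z\le5N$ afterwards. It therefore multiplies $Z$ by at most $5/4$. By (20) and Lemma 2.3,

$$\mathbf E[Z1_\Omega]=O\big(p^5\lambda G(1+D)\big).$$

In all cases the safeguard ensures $Z\le33N+2\sigma^{-2}\|\epsilon\|^2$. By (19) and the Gaussian tail bound,

$$\mathbf E[Z1_{\Omega^c}]\le41N\Pr(\Omega^c)+O(1)=O(pG).$$

The sum of these two contributions is at most $\Lambda(N)(1+D)$ for a suitable absolute constant $c$. □

## 3. Robust performance in the presence of large errors

### 3.1. Overdetermined linear equations

Return to (1), with $A$ of rank $n<m$, $x_c$ arbitrary and $\epsilon\sim\mathcal N(0,\sigma^2I)$. Let $d$ vanish outside a fixed unknown set $S$ of $k$ rows. For $i\in S$, let $d_i\sim\mathcal N(\mu_i,\gamma_i)$ be independent of one another and of $\epsilon$, with $|\mu_i|\le\kappa\sqrt{\gamma_i}$. The rows and the sizes of the errors may be chosen with knowledge of $A$.

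Let $x^0=A^+(b-d)$ be the least squares solution which would be obtained without the large errors. Let $\varsigma(t)$ be the minimum of $\|A'u\|$ over unit vectors $u$ and matrices $A'$ obtained by deleting at most $t$ rows of $A$.

**Corollary 3.1.** *Let $N\ge\max(m,16)$ satisfy $\sum_i\gamma_i\le4^N\sigma^2$. Let $0<\delta<1$ and $r=\Lambda(N)(1+(1+\kappa)k)/\delta$. From $A,b,\sigma,N$ one can compute, in polynomially many operations, a vector $x^*$ such that with probability at least $1-\delta$,*

$$\varsigma(k+r)\,\|x^*-x^0\|\le\sigma\sqrt r. \tag{25}$$

**Proof:** Let the rows of $\Phi$ be an orthonormal basis for the null space of $A^T$. Then $\Phi b=\Phi d+\Phi\epsilon$ has the form (3), once zero columns are ignored. Apply Theorem 2.1, and let $\hat d$ be a vector of least squares coefficients supported on $T$. By (7) and Markov's inequality, with probability at least $1-\delta$,

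$$|T|\le r,\qquad\|\Phi(d-\hat d)\|\le\sigma\sqrt r .$$

Put $x^*=A^+(b-\hat d)$. Then

$$A(x^*-x^0)=(d-\hat d)-\Phi^T\Phi(d-\hat d).$$

The first term vanishes outside $S\cup T$, and (25) follows. □

If any $n$ rows of $A$ are independent, then $\varsigma(k+r)>0$ whenever $m-n\ge k+r$. For fixed $\kappa$ and $\delta$, and $N=m$, a redundancy $m-n$ of $k\,m^{o(1)}$ therefore suffices. The product $kn$ in the condition of [18] does not appear. Singular values affect only the accuracy in (25), and not the number of errors which can be tolerated.

### 3.2. Nonlinear parameters

For (2), let $\psi:[0,1]^q\to\mathbf R^m$ satisfy $\|\psi(\alpha)\|\le1$ and $\|\psi(\alpha)-\psi(\alpha')\|\le K\|\alpha-\alpha'\|_\infty$. An example is a suitably scaled damped sinusoid, sampled at arbitrary times, with frequency, damping and phase in bounded ranges. Suppose that

$$b=\sum_{j=1}^nx_j\psi(\alpha_j)+d+\epsilon, \tag{26}$$

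with $d$ and $\epsilon$ as in §3.1. The $\alpha_j$ are fixed and may be arbitrarily close. The amplitudes $x_j$ are Gaussian and independent of one another and of $d$ and $\epsilon$. The absolute value of each mean is at most $\kappa$ times the corresponding standard deviation.

Let $M\ge\sum_j\mathbf E|x_j|$ be known, and let $0<\delta<1/3$. Choose an integer $N\ge16$ such that

$$N\ge m+\Big(2+\frac{KM}{\delta\sigma}\Big)^q$$

and such that the variances of the $x_j$ and $d_i$ sum to at most $4^N\sigma^2$.

**Corollary 3.2.** *Let $r=\Lambda(N)(1+(1+\kappa)(n+k))/\delta$. With a number of operations and evaluations of $\psi$ polynomial in $N$, one can compute a linear combination of values of $\psi$ with the following property. With probability at least $1-3\delta$ it has at most $r$ terms and, after at most $k+r$ rows are omitted, its Euclidean distance from $\sum_jx_j\psi(\alpha_j)$ is at most $\sigma(1+\sqrt r)$.*

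**Proof:** Let $\Phi$ consist of the $m$ coordinate vectors and the nonzero values of $\psi$ on a grid of mesh at most $\delta\sigma/(KM)$. Moving each $\alpha_j$ to a nearest grid point changes the signal by a vector $\Delta$ with $\mathbf E\|\Delta\|\le\delta\sigma$.

The modified model has the form (3), with amplitudes added when grid points coincide. It has $D\le(1+\kappa)(n+k)$. In that model, except with probability $\delta$, the algorithm selects at most $r$ columns and fits the signal plus $d$ within $\sigma\sqrt r$. Discard the selected coordinate vectors, and omit their rows and the rows of $S$. What remains fits the modified signal within $\sigma\sqrt r$.

Given the amplitudes and $d$, the two distributions of $b$ have total variation distance at most $\|\Delta\|/\sigma$. Returning to (26) therefore adds at most $\delta$ to the failure probability. Finally, $\|\Delta\|\le\sigma$ except with probability $\delta$. □

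For fixed $q$, the work is polynomial in $m$ and $KM/(\delta\sigma)$, and in the logarithm of the variance bound. The corollary concerns the signal values. It makes no claim about the individual $\alpha_j$, which noisy data need not determine.

## References

1. A. El Alaoui and M.W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in Advances in Neural Information Processing Systems, 2015.
2. P.J. Bickel, Y. Ritov, and A.B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," Ann. Statist., vol. 37, pp. 1705–1732, 2009.
3. E.J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," Ann. Statist., vol. 37, pp. 2145–2177, 2009.
4. E.J. Candès and T. Tao, "Decoding by linear programming," IEEE Trans. Inform. Theory, vol. 51, pp. 4203–4215, 2005.
5. G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.
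6. M. Dereziński, R. Khanna, and M.W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," in Advances in Neural Information Processing Systems, 2020.
7. I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," arXiv:2109.04623, 2021.
8. D.L. Donoho and I.M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," Biometrika, vol. 81, pp. 425–455, 1994.
9. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in Proc. ACM Symposium on Theory of Computing, 2015.
10. J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," J. Comput. System Sci., vol. 65, pp. 612–625, 2002.
11. D.P. Foster and E.I. George, "The risk inflation criterion for multiple regression," Ann. Statist., vol. 22, pp. 1947–1975, 1994.
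12. D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in Proc. Conference on Learning Theory, 2015.
13. M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in Proc. Conference on Learning Theory, 2013.
14. H. Kaplan, Y. Mansour, and U. Stemmer, "The sparse vector technique, revisited," in Proc. Conference on Learning Theory, 2021.
15. J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," in Advances in Neural Information Processing Systems, 2023.
16. J. Kivinen and M.K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," Inform. Comput., vol. 132, pp. 1–63, 1997.
17. F. McSherry and K. Talwar, "Mechanism design via differential privacy," in Proc. IEEE Symposium on Foundations of Computer Science, 2007.
18. J.B. Rosen, H. Park, J. Glick, and L. Zhang, "Accurate solution to overdetermined linear equations with errors using $L_1$ norm minimization," Comput. Optim. Appl., vol. 17, pp. 329–341, 2000.
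19. S. Ross, P. Mineiro, and J. Langford, "Normalized online learning," in Proc. Conference on Uncertainty in Artificial Intelligence, 2013.
20. D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," J. ACM, vol. 51, pp. 385–463, 2004.
21. M.E. Tipping, "Sparse Bayesian learning and the relevance vector machine," J. Mach. Learn. Res., vol. 1, pp. 211–244, 2001.
22. J.A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., vol. 12, pp. 389–434, 2012.
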